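\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Slowest collective modes in gradient neuronal networks driven by shared synaptic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neuronal networks that share part of their input fluctuate together even when they are not connected.
Their joint Fokker-Planck operator inherits the eigenvalues of each network and has further, collective ones.
For one population paired with its colored input, Vinci and Mattia conjectured that the dominant eigenvalue is inherited.
We prove this and determine how far it extends.
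We consider rate networks with a smooth bounded gain of gradient type, inputs whose correlation time equals the relaxation time, and adjoint eigenfunctions of polynomial growth.
For any number of such networks with spectral gap $\kappa$ and a common input fraction $\rho$, every collective mode decays at a rate of at least $2(1-\rho)\kappa$.
We also give the bound for a pair with unequal gaps, and construct high-dimensional attractor networks that come arbitrarily close to it for every $0<\rho<1$ and every ratio of the gaps.
The dominant eigenvalue is therefore inherited whenever $\rho\le 1/2$, and no larger constant is valid in all dimensions.
Finally, in an explicit family with state-dependent noise and no detailed balance, any positive correlation creates arbitrarily slow modes.
\end{abstract}

\maketitle

Nearby neuronal circuits draw much of their synaptic input from the same sources, and this alone correlates their activity \cite{Rocha}.
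It is natural to ask whether such circuits can jointly retain information for longer than any of them can alone.
The long-time memory of a noisy circuit is set by the dominant eigenvalue of its Fokker-Planck operator, that is, the nonzero eigenvalue with the largest real part.
We study how shared noise affects this eigenvalue for the rate dynamics
\begin{equation}
 dR=[\Phi(R+H)-R]\,dt,\qquad dH=-H\,dt+\sqrt{2D}\,dW .
 \label{eq:rate}
\end{equation}
The activity $R$ and the colored input $H$ take values in $\RR^n$ and have the same time constant.
The recurrent couplings are absorbed in the gain $\Phi$.
We call \eqref{eq:rate} a \emph{gradient network} if $\Phi=\nabla F$ is smooth and if $\Phi$ and each of its derivatives are bounded.
Examples are the single population $\Phi(x)=s\tanh x$, the symmetric networks $\Phi(x)=\sum_j m_j\tanh(m_j\cdot x)$, and associative memories with a softmax gain \cite{Ramsauer}.

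Vinci and Mattia \cite{VM} observed for $n=1$ that $X=R+H$ is a Markov process, so that $X$ and $H$ are two diffusions driven by one noise.
They showed that the joint spectrum of two diffusions with correlated noises contains the two separate spectra.
They located the other eigenvalues of their model up to a perturbative error $\mathcal O(D^2)$.
They then conjectured, with numerical support, that the dominant eigenvalue is that of $X$, and their formula for the escape time rests on this conjecture.
Earlier, Deniz and Rotter \cite{DR} had used an expansion in products of eigenfunctions to compute the stationary state of two integrate-and-fire neurons with shared input.
For linear drifts the spectrum is known to be independent of the noise covariance \cite{MPP,AE}.
For nonlinear drifts, the theory of synchronization treats identical systems with fully common noise \cite{FGS,Raimond,ES}.
We know of no earlier sharp bound on the additional eigenvalues in terms of the separate gaps and the input correlation.

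Here we prove the conjecture and show that the $\mathcal O(D^2)$ corrections vanish.
Our main result is a lower bound on the decay rate of all additional modes, for any number of gradient networks of any dimension.
A construction in high dimension and at weak noise shows that the bound for a pair cannot be improved.
Together they identify $1/2$ as the largest correlation at which shared input can never slow down a set of gradient networks.
We close with an example, using state-dependent noise, in which detailed balance fails and no such threshold exists.
Throughout, eigenvalues are those whose adjoint eigenfunctions have polynomial growth.

\paragraph*{The joint Fokker-Planck operator $\LL$ ---}
Take $N$ gradient networks of dimensions $n_i$, and set $X^i=R^i+H^i$ as in \cite{VM}. Then
\begin{equation}
 dX^i=[\Phi_i(X^i)-X^i]\,dt+\sqrt{2D}\,dW^i,\qquad
 W^i_k=\sqrt{c_i}\,B_k+\sqrt{1-c_i}\,B^i_k ,\quad k\le n_i ,
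 \label{eq:X}
\end{equation}
where the $B_k$ and $B^i_k$ are independent standard Brownian motions and $c_i\in[0,1]$ is the shared fraction of the input.
Each $X^i$ satisfies detailed balance with respect to the probability density $\pi_i\propto\exp[(F_i(x)-|x|^2/2)/D]$.
Its generator $\LL_i^\dagger$ is self-adjoint on $L^2(\pi_i)$ with discrete spectrum, and we denote its gap by $\kappa_i>0$.

Let $\LL$ be the Fokker-Planck operator of $Z=(X^1,\dots,X^N)$, and let $P_tf(z)=\E_z f(Z_t)$.
For a pair we write $Z=(X,Y)$, and
\begin{equation}
 \LL=\LL_x+\LL_y+\rho D J,\qquad
 J=2\sum_{k\le\min(n_x,n_y)}\partial_{x_k}\partial_{y_k},\qquad \rho=\sqrt{c_xc_y}.
 \label{eq:L}
\end{equation}
The operator of \cite{VM} is the case $n_x=n_y=1$, $\Phi_y=0$, $\rho=1$.
Since the gains are bounded,
\begin{equation}
 Z_t=e^{-t}z+\Gamma_t+\mathcal O(1),
 \label{eq:gauss}
\end{equation}
with a uniformly bounded remainder.
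Here $\Gamma$ is a centered continuous Gaussian process with bounded covariance.
For a pair, the covariance matrix of $\Gamma_t$ is at most $D(1+\rho)I$.

Call a smooth function \emph{tempered} if it and each of its derivatives grow at most polynomially.
We say that $\lambda\in\mathbb C$ is an \emph{eigenvalue} of $\LL$ if $\LL^\dagger\Psi=\lambda\Psi$ for some tempered $\Psi\neq0$.
For the Ornstein-Uhlenbeck (OU) process, this is the usual condition that selects the Hermite polynomials.
It\^o's formula gives $P_t\Psi=e^{\lambda t}\Psi$, and \eqref{eq:gauss} then forces $\re\lambda\le0$.
An eigenvalue is \emph{inherited} if it is an eigenvalue of some $\LL_i$, and \emph{collective} otherwise.

Two lemmas connect this definition with $L^2$ estimates.
The first shows in particular that, for one network, it gives the usual spectrum in $L^2(\pi_i)$.

\begin{lemma}\label{lem:growth}
Consider one gradient network with equilibrium $\pi$, or a pair with $\rho<1$ and $\pi=\pi_x\otimes\pi_y$.
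If $\Psi\in L^2(\pi)$ and the distribution $v=(\LL^\dagger-\lambda)\Psi$ is a tempered function, then $\Psi$ is tempered.
\end{lemma}

For one network, read $\rho=0$ in what follows.
Rescale the ball of center $z$ and radius $1/(1+|z|)$ to unit size.
The equation becomes uniformly elliptic, with coefficients bounded in every $C^k$ independently of $z$.
Interior estimates show that $\Psi$ is smooth, and that each derivative at $z$ is at most a polynomial in $|z|$ times $1+\|\Psi\|_{L^2(\text{ball},\,dz)}$.
Since $\pi(z)\ge C^{-1}e^{-|z|^2/(2D)-C|z|}$, we get $|\Psi(z)|\le C_\alpha e^{\alpha|z|^2}$ for every $\alpha>1/(4D)$.
As $\rho<1$, we may also take $\alpha<1/[2D(1+\rho)]$.

The supremum $S$ of a bounded centered Gaussian process with maximal variance $\sigma^2$ satisfies $\E e^{\alpha S^2}<\infty$ for $\alpha<1/(2\sigma^2)$ \cite{LT}.
By \eqref{eq:gauss}, $\sup_{s\le t}|\Psi(Z_s)|$ is therefore integrable, and It\^o's formula yields
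\[
 \Psi(z)=e^{-\lambda t}\,\E_z\Psi(Z_t)-\int_0^te^{-\lambda s}\,\E_z v(Z_s)\,ds .
\]
For $t=\log(1+|z|)$ the first expectation is bounded uniformly in $z$, again by \eqref{eq:gauss}.
So $\Psi$ grows at most polynomially, and the interior estimates give the same for its derivatives. $\blacksquare$

\begin{lemma}\label{lem:test}
Write $e_\xi(z)=e^{i\xi\cdot z}$.
Let $\nu$ be a finite signed measure with compact support such that $|\nu(P_te_\xi)|\le C(1+|\xi|)e^{-\beta t}$ for all $\xi$ and $t\ge0$.
If $\Psi$ is an eigenfunction with $\nu(\Psi)\ne0$, its eigenvalue satisfies $\re\lambda\le-\beta$.
\end{lemma}

Indeed, let $\chi\in C_c^\infty$ equal $1$ on the unit ball, and put $\Psi_t(z)=\chi(z/t)\Psi(z)$ for $t\ge1$.
Since $\Psi$ is tempered, $\int(1+|\xi|)|\widehat{\Psi}_t(\xi)|\,d\xi\le Ct^m$ for some $m$.
Fourier inversion gives $|\nu(P_t\Psi_t)|\le Ct^me^{-\beta t}$.
By \eqref{eq:gauss}, $|\nu(P_t(\Psi-\Psi_t))|\le Ce^{-t^2/C}$.
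The sum of the two bounds controls $|e^{\lambda t}\nu(\Psi)|$, and we let $t\to\infty$. $\blacksquare$

We will also use the following consequence of the Cauchy-Schwarz inequality.
If $\nu_i$ has a bounded, compactly supported density and total mass zero, then
\begin{equation}
 |\nu_i(f)|\le C\,(\Var_{\pi_i}f)^{1/2}.
 \label{eq:CS}
\end{equation}

\paragraph*{Spectrum for a single population ---}
The model of \cite{VM} has two special features: $X$ is scalar and $Y$ is linear.
Either one is enough to make the dominant eigenvalue inherited.

\begin{theorem}\label{th:single}
Consider a pair of gradient networks with any $D>0$ and $\rho\in[0,1]$.
\begin{enumerate}
\item[(i)] If $n_x=1$, the dominant eigenvalue of $\LL$ is $-\min(\kappa_x,\kappa_y)$.
\item[(ii)] If $\Phi_y=0$, the eigenvalues of $\LL$ are exactly the numbers $\lambda^{(x)}-j$, where $\lambda^{(x)}$ is an eigenvalue of $\LL_x$ and $j=0,1,2,\dots$
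\end{enumerate}
If $n_x=1$, $\Phi_y=0$ and $\Phi_x$ is nondecreasing, the dominant eigenvalue is $-\kappa_x$.
\end{theorem}

For (i) we use the monotonicity of scalar diffusions, as in the intertwining approach to the spectral gap \cite{CW,BJ}.
An eigenfunction that does not depend on $x$ belongs to $\LL_y^\dagger$.
If $\Psi$ depends on $x$, choose $y_0$ and a nonnegative $\varphi\in C_c^\infty$ such that $\nu(f)=\int\varphi(x)\,\partial_xf(x,y_0)\,dx$ does not vanish at $f=\Psi$.
The derivative of $X_t$ with respect to its initial value is $\exp\int_0^t[\Phi_x'(X_s)-1]\,ds>0$. Hence
\[
 |\nu(P_te_\xi)|\le|\xi|\int\varphi(x)\,\partial_x\E_xX_t\,dx
 =-|\xi|\int\varphi'(x)\,\E_xX_t\,dx\le C|\xi|e^{-\kappa_xt},
\]
where the last step uses \eqref{eq:CS}.
Lemma~\ref{lem:test} gives $\re\lambda\le-\kappa_x$.

For (ii), note that $\LL^\dagger\partial_{y_k}=\partial_{y_k}(\LL^\dagger+1)$.
So a $y$-derivative of $\Psi$ of order $j$ is either zero or an eigenfunction with eigenvalue $\lambda+j$.
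It must be zero once $\re\lambda+j>0$.
A nonzero derivative of maximal order depends on $x$ only, and so $\lambda+j$ is an eigenvalue of $\LL_x$ for some $j\ge0$.

Conversely, given such a $\lambda$, take the smallest such $j$ and an eigenfunction $\psi_j$ of $\LL_x^\dagger$ for $\lambda+j$.
For $l=j-1,\dots,0$, solve
\[
 (\LL_x^\dagger-\lambda-l)\psi_l=-2D\rho\,(l+1)\,\partial_{x_1}\psi_{l+1}
\]
in $L^2(\pi_x)$.
This is possible by the minimality of $j$, and each $\psi_l$ is tempered by Lemma~\ref{lem:growth}.
The monic Hermite polynomials of variance $D$ satisfy $\LL_y^\dagger h_l=-lh_l$ and $h_l'=lh_{l-1}$.
Therefore $\sum_{l\le j}\psi_l(x)h_l(y_1)$ is an eigenfunction for $\lambda$.

For the last assertion, integration by parts under $\pi_x$ gives $D=\Var X-\operatorname{Cov}(X,\Phi_x(X))\le\Var X$.
The trial function $x$ then shows that $\kappa_x\le D/\Var X\le1=\kappa_y$. $\blacksquare$

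This proves the conjecture of \cite{VM} for $\Phi_x=s\tanh$, at every $s\ge0$ and every noise level.

\paragraph*{Collective eigenvalues of $\LL$ ---}
Neither argument applies when all the networks are nonlinear and multidimensional.
The following bound holds without any further information on the gains.

\begin{theorem}\label{th:bound}
For $N\ge2$ gradient networks and any $D>0$, every collective eigenvalue satisfies
\begin{equation}
 -\re\lambda\ \ge\ \min_{i\ne j}\,[(1-c_i)\kappa_i+(1-c_j)\kappa_j].
 \label{eq:N}
\end{equation}
For a pair with $q=\kappa_x/\kappa_y\le1$, it satisfies $-\re\lambda\ge\gamma(\rho,q)\,\kappa_y$, where
\begin{equation}
 \gamma(\rho,q)=\min_{a\ge\sqrt q}\,(1+a^2-2\rho a)=
 \begin{cases}1+q-2\rho\sqrt q,&\rho^2\le q,\\[2pt] 1-\rho^2,&\rho^2\ge q.\end{cases}
 \label{eq:gamma}
\end{equation}
\end{theorem}

The idea is to freeze the shared noise $B$.
The networks are then independent, and the private noise makes each of them forget its initial state.
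A collective mode requires two networks to remember at once, so two forgetting rates add.

For one network of \eqref{eq:X}, drop the index $i$ and define the random kernel $T_tf(x)=\E_x[f(X_t)\mid B]$.
Such kernels are the filtered flows of Le Jan and Raimond \cite{LJR}.
The estimate we need is a variance form of the energy inequality of filtering theory \cite{Pardoux}, and we prove it directly.

\begin{lemma}\label{lem:forget}
For bounded $f$, we have $\E\Var_\pi(T_tf)\le e^{-2(1-c)\kappa t}\Var_\pi f$.
\end{lemma}

Gebelein's inequality \cite{Gebelein} states that $\Var\E[\Xi\mid B]\le c\Var\Xi$ for every square-integrable functional $\Xi$ of $W$.
It holds because conditioning on $B$ multiplies the norm of the $k$th Wiener chaos by $c^{k/2}$.
With $\Xi=f(X_h)$ it gives
\[
 \E|T_hf(x)|^2\le(1-c)\,|P_hf(x)|^2+c\,P_h|f|^2(x).
\]
Subtract the $\pi$-mean from $f$ and integrate against $\pi$.
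By detailed balance, $P_h$ contracts the norm of centered functions by $e^{-\kappa h}$. Hence
\[
 \E\Var_\pi(T_hf)\le[c+(1-c)e^{-2\kappa h}]\Var_\pi f .
\]
The kernel $T_t$ is a product of $\ell$ independent copies of $T_{t/\ell}$, one for each subinterval of $[0,t]$.
Applying the last inequality to each factor, conditionally on the later ones, gives the constant $[c+(1-c)e^{-2\kappa t/\ell}]^\ell$.
This tends to $e^{-2(1-c)\kappa t}$ as $\ell\to\infty$. $\blacksquare$

To prove Theorem~\ref{th:bound}, let $\Psi$ be an eigenfunction for a collective $\lambda$.
It cannot have the form $\text{const}+\sum_i\Psi_i(x^i)$ with $\pi_i$-centered $\Psi_i$.
Otherwise integrating out the other variables would give $\LL_i^\dagger\Psi_i=\lambda\Psi_i$ for all $i$, and $\lambda$ would be inherited.
So a mixed second derivative of $\Psi$, in coordinates of two different networks $i$ and $j$, is nonzero somewhere.
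Integrate it against a product of narrow bump functions and integrate by parts.
This produces a measure $\nu=\nu_1\otimes\dots\otimes\nu_N$ with smooth compactly supported densities, such that $\nu(\Psi)\ne0$ and both $\nu_i$ and $\nu_j$ have mass zero.

Conditional independence gives
\[
 \nu(P_te_\xi)=\E\prod_{k=1}^N\nu_k(T^k_te_{\xi^k}).
\]
The factors with $k\ne i,j$ are bounded by constants.
For the other two we use \eqref{eq:CS}, the Cauchy-Schwarz inequality and Lemma~\ref{lem:forget}, and find
\[
 |\nu(P_te_\xi)|\le C\,e^{-[(1-c_i)\kappa_i+(1-c_j)\kappa_j]t}.
\]
Lemma~\ref{lem:test} now yields \eqref{eq:N}.

For a pair, the operator \eqref{eq:L} depends on $c_x$ and $c_y$ only through $c_xc_y=\rho^2$, so we may choose them freely subject to this constraint.
If $\rho^2\le q$, take $c_x=\rho/\sqrt q$ and $c_y=\rho\sqrt q$.
Otherwise take $c_x=1$ and $c_y=\rho^2$.
Then \eqref{eq:N} gives \eqref{eq:gamma}. $\blacksquare$

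If every $c_i$ is at most $1/2$, the dominant eigenvalue is thus $-\min_i\kappa_i$, whatever the number of networks.
For a pair the same conclusion holds when $\gamma(\rho,q)\ge q$, which is equivalent to
\begin{equation}
 \rho\le\rho_c(q)=\begin{cases}\sqrt{1-q},&0<q\le1/2,\\[2pt] 1/(2\sqrt q),&1/2\le q\le1.\end{cases}
 \label{eq:rhoc}
\end{equation}
In particular, a metastable network paired with a much faster one keeps the dominant eigenvalue at all correlations except possibly those very close to $1$.

\paragraph*{Beyond $\rho=1/2$ ---}
The expression $1+a^2-2\rho a$ has an elementary meaning.
It is the decay rate of $e^{i(\theta-\theta')}$ for two free phases with diffusion coefficients $a^2$ and $1$ and noise correlation $\rho$.
Two planar ring attractors do not reproduce this example.
Each feels only the noise along its current tangent, so the effective correlation is $\rho\cos(\theta-\theta')$.
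By Theorem~\ref{th:single}, a scalar population never produces a slower mode at all.
One might therefore expect a better bound for networks in $\RR^n$ with additive noise, but none exists.

\begin{theorem}\label{th:sharp}
Let $0<\rho<1$, $0<q\le1$ and $\delta>0$.
For suitable dimensions and a suitable $D>0$, there is a pair of gradient networks with input correlation $\rho$ and a collective eigenvalue $\lambda$ such that
\[
 |\kappa_x/\kappa_y-q|<\delta,\qquad|\lambda/\kappa_y+\gamma(\rho,q)|<\delta .
\]
If $q=1$ and $\rho>1/2$, the two networks can be taken identical.
\end{theorem}

We use associative memories \cite{Ramsauer} that store a continuum of patterns.
Let $M\subset\RR^n$ be a compact connected smooth manifold without boundary, with normalized volume $\pi^0$.
Put $D=\eps^2$ and
\begin{equation}
 \Phi(x)=\frac{\int_M m\,e^{-|x-m|^2/(2D)}\,d\pi^0(m)}{\int_M e^{-|x-m|^2/(2D)}\,d\pi^0(m)} .
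 \label{eq:softmax}
\end{equation}
Let $\pi^\eps$ be the density of $m+\eps\zeta$, where $m\sim\pi^0$ and $\zeta$ is an independent standard Gaussian vector.
Then $\Phi(x)-x=D\nabla\log\pi^\eps(x)$.
The derivatives of $\Phi$ are multiples of the cumulants of a law supported on $M$, so they are bounded.
Thus \eqref{eq:softmax} is a gradient network with equilibrium $\pi^\eps$.
Its generator is $-DA^\eps$, where $A^\eps$ is the operator of the form $\int|\nabla f|^2d\pi^\eps$.

At $\eps=0$ we set $A^0=-\Delta_M$, and interpret $\partial_k$ as the $k$th Cartesian component of the tangential gradient.
For two manifolds $M_x$ and $M_y$, the operator
\[
 \mathcal G^\eps=-A_x^\eps-A_y^\eps+\rho J
\]
is then defined for all $\eps\ge0$, and equals $\LL^\dagger/D$ for $\eps>0$.
We first find a slow mode of $\mathcal G^0$ and then show that it persists.

\emph{Step 1: a slow mode at $\eps=0$.}
In the Euclidean space of symmetric $d\times d$ matrices with the Frobenius norm, let
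\[
 M_y=\{\sqrt d\,vv^T:\ v\in S^{d-1}\}.
\]
This is a projective space of radius $\sqrt{2d}$.
So $A^0_y$ has eigenvalues $l(2l+d-2)/d$ for $l=0,1,\dots$, and its gap is $1$.
For $a>\sqrt q$, let $M_x$ be the product of $\{a^{-1}\sqrt d\,uu^T:u\in S^{d-1}\}$ with a circle of radius $q^{-1/2}$.
The circle lies in two additional coordinates, which do not appear in $J$.
The gap of $A_x^0$ is $q$.
(For $a=\rho=1$, the motion of $u$ and $v$ is, up to a time scale, the flow whose synchronization is studied in \cite{ES}.)

Let $\mathcal G^0$ act on an even function $h$ of the overlap $p=u\cdot v$.
Unit vectors $u'\perp u$ and $v'\perp v$ give unit tangent matrices $(u'u^T+uu'^T)/\sqrt2$ and $(v'v^T+vv'^T)/\sqrt2$.
Their scalar product is $p\,u'\cdot v'+(u'\cdot v)(v'\cdot u)$.
The mixed derivative of $h(u\cdot v)$ along $u'$ and $v'$ is $h'\,u'\cdot v'+h''\,(u'\cdot v)(v'\cdot u)$.
Summing over orthonormal bases of $u^\perp$ and $v^\perp$, we have
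\begin{gather*}
 \sum(u'\cdot v')^2=d-2+p^2,\qquad \sum(u'\cdot v)^2(v'\cdot u)^2=(1-p^2)^2,\\
 \sum(u'\cdot v')(u'\cdot v)(v'\cdot u)=-p(1-p^2).
\end{gather*}
Taking the two radii into account, we obtain
\begin{align*}
 Jh&=\frac ad\left[(1-p^2)(1-2p^2)h''+(d-3+2p^2)\,ph'\right],\\
 -(A^0_x+A^0_y)h&=\frac{1+a^2}{2d}\left[(1-p^2)h''-(d-1)\,ph'\right].
\end{align*}
Put $r=2\rho a/(1+a^2)<1$, $w=1+r-2rp^2>0$ and $b=(d-2)(1-r)$. Then
\[
 \mathcal G^0h=\frac{1+a^2}{2d}\,\mathcal Hh,\qquad \mathcal Hh=w(1-p^2)h''-(w+b)\,ph'.
\]

For fixed $v$, $\mathcal H$ is the restriction to functions of $u\cdot v$ of the elliptic operator $w^{d/2}\operatorname{div}(w^{1-d/2}\nabla\,\cdot\,)$ on $S^{d-1}$.
It is therefore self-adjoint for the probability measure proportional to $w^{-d/2}du$.
It has discrete spectrum and smooth eigenfunctions, and it preserves parity.
Try $h=p^2-\langle p^2\rangle$, with the mean taken in this measure.
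The function $(\mathcal H+2b)h$ has mean zero and differs by a constant from $2w(1-2p^2)$.
The latter is a $12$-Lipschitz function of $p^2\in[0,1]$, so $\|(\mathcal H+2b)h\|\le12\|h\|$.
Hence $\mathcal H$ has an even eigenfunction with eigenvalue within $12$ of $-2b$.
By rotation invariance this eigenfunction is jointly smooth in $(u,v)$.
We conclude that $\mathcal G^0$ has a smooth eigenfunction with eigenvalue $-\omega$, where
\begin{equation}
 \omega=1+a^2-2\rho a+\mathcal O(1/d).
 \label{eq:omega}
\end{equation}

As $d\to\infty$, the eigenvalues of $A_x^0$ and $A_y^0$ in any bounded range approach the discrete sets $\{a^2l+qk^2\}$ and $\{l\}$, with $k,l$ nonnegative integers.
Since $\rho>0$, the number $1+a^2-2\rho a$ avoids both sets for all but countably many $a$.
We can thus fix $a>\sqrt q$, and then $d$, so that $\omega>0$, $|\omega-\gamma(\rho,q)|<\delta/2$, and $\omega$ is an eigenvalue of neither $A_x^0$ nor $A_y^0$.
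If $q=1$ and $\rho>1/2$, we may instead take $a=1$ and omit the circle.
Then $M_x=M_y$, and the same properties hold for large $d$ because $0<2(1-\rho)<1$.

\emph{Step 2: convergence of each network.}
Let $f_0^\eps,f_1^\eps,\dots$ be a real orthonormal eigenbasis of $A^\eps$, with eigenvalues $\alpha_i^\eps$ in increasing order.
We claim that, along a sequence $\eps\to0$ and for a suitable eigenbasis $f_i^0$ of $A^0$,
\begin{equation}
 \alpha_i^\eps\to\alpha_i^0,\qquad f_i^\eps(m+\eps\zeta)\to f_i^0(m),\qquad\nabla f_i^\eps(m+\eps\zeta)\to\nabla f_i^0(m),
 \label{eq:conv}
\end{equation}
the last two in mean square over $(m,\zeta)$.

Smooth functions on $M$ extend linearly to compactly supported smooth functions whose normal derivatives vanish on $M$.
Using these in the min-max principle gives $\limsup\alpha_i^\eps\le\alpha_i^0$.
In the other direction, set $\bar f(m)=\E_\zeta f(m+\eps\zeta)$.
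As usual for Gaussian convolutions \cite{BGMZ}, the Gaussian Poincar\'e inequality gives
\[
 \E|f(m+\eps\zeta)-\bar f(m)|^2\le\eps^2\int|\nabla f|^2d\pi^\eps .
\]
Moreover, the tangential gradient of $\bar f$ is the orthogonal projection of $\nabla f(m+\eps\zeta)$ onto the tangent vector fields that do not depend on $\zeta$.
So $\bar f_i^\eps$ is bounded in $H^1(M)$.
By Rellich's theorem and a diagonal argument, the $\bar f_i^\eps$ converge along a sequence, strongly in $L^2$ and weakly in $H^1$, to orthonormal functions $f_i^0$.
These satisfy
\[
 \|\nabla f_i^0\|^2\le\liminf\alpha_i^\eps\le\limsup\alpha_i^\eps\le\alpha_i^0 .
\]
By induction on $i$, the variational principle forces equality throughout and shows that $f_i^0$ is an eigenfunction for $\alpha_i^0$.
Finally,
\[
 \E|\nabla f_i^\eps(m+\eps\zeta)-\nabla f_i^0(m)|^2=\alpha_i^\eps+\alpha_i^0-2\langle\nabla\bar f_i^\eps,\nabla f_i^0\rangle\to0 ,
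\]
which completes the proof of \eqref{eq:conv}.

Identify $L^2(\pi^\eps)$ with $\ell^2$ through the basis $f_i^\eps$.
By \eqref{eq:conv}, each coordinate of $\partial_kf_i^\eps$ converges, and so does its norm.
Hence $\partial_kf_i^\eps\to\partial_kf_i^0$ in $\ell^2$.
We use a common sequence for the two networks, and write $f_i,\alpha_i$ for $X$ and $g_j,\beta_j$ for $Y$.

\emph{Step 3: persistence of the mode.}
The operator $\mathcal G^\eps$ is not self-adjoint in $L^2(\pi^\eps_x\otimes\pi^\eps_y)$, so the min-max principle does not apply to it.
We use instead an expansion in powers of $\rho$ like that of \cite{DR}, and control it in the trace norm, as in the theory of quantum dynamical semigroups \cite{Davies}.
Let $\mathcal S$ be the Banach space of trace-class matrices on $\ell^2$.
Identify $\Theta\in\mathcal S$ with $\sum\Theta_{ij}f_i^\eps\otimes g_j^\eps\in L^2(\pi^\eps_x\otimes\pi^\eps_y)$.
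For $\eps\ge0$, define $Q^\eps=(1+A_x^\eps+A_y^\eps)^{-1}$ and $V^\eps=JQ^\eps$.
With $f(t)=e^{-tA_x^\eps}f$ and $g(t)=e^{-tA_y^\eps}g$, they act on products as
\[
 Q^\eps(f\otimes g)=\int_0^\infty e^{-t}f(t)\otimes g(t)\,dt,\qquad
 V^\eps(f\otimes g)=2\sum_k\int_0^\infty e^{-t}\,\partial_kf(t)\otimes\partial_kg(t)\,dt .
\]

Since $\int_0^\infty\|\nabla f(t)\|^2dt\le\|f\|^2/2$, the trace norm of $V^\eps(f\otimes g)$ is at most $\|f\|\|g\|$.
The singular value decomposition then gives $\|V^\eps\|\le1$ on $\mathcal S$.
On basis elements,
\[
 V^\eps(f^\eps_i\otimes g^\eps_j)=\frac{2\sum_k\partial_kf^\eps_i\otimes\partial_kg^\eps_j}{1+\alpha^\eps_i+\beta^\eps_j},
\]
which converges in $\mathcal S$ by Step 2.
Finite matrices are dense in $\mathcal S$, so $V^\eps\to V^0$ strongly.
By the Neumann series, $(1-\rho V^\eps)^{-1}$ also converges strongly, with norm at most $1/(1-\rho)$.

Truncating $Q^\eps$ to the indices $i,j<\ell$ changes it by at most $(1+\alpha^\eps_\ell)^{-1}+(1+\beta^\eps_\ell)^{-1}$ in operator norm.
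So $Q^\eps$ is compact and converges to $Q^0$ in norm.
Bounded strong convergence is uniform on compact sets. Therefore the compact operators
\[
 \mathcal R^\eps=(1-\rho V^\eps)^{-1}Q^\eps
\]
converge to $\mathcal R^0$ in norm.

For finite matrices we have
\begin{equation}
 (1-\mathcal G^\eps)Q^\eps\Theta=(1-\rho V^\eps)\Theta ,
 \label{eq:id}
\end{equation}
and by density this holds in the sense of distributions for all $\Theta\in\mathcal S$.
Let $\Psi^0$ be the eigenfunction of Step 1.
The function $(1+A_x^0+A_y^0)\Psi^0$ is a smooth kernel on a product of compact manifolds, so it belongs to $\mathcal S$.
By \eqref{eq:id}, it is an eigenvector of $\mathcal R^0$ with eigenvalue $1/(1+\omega)$.
A nonzero eigenvalue of a compact operator is a limit of eigenvalues along any sequence of operators converging to it in norm \cite{Kato}.
So $\mathcal R^\eps\Theta^\eps=\mu^\eps\Theta^\eps$ for some $\Theta^\eps\ne0$, with $\mu^\eps\to1/(1+\omega)$.

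By \eqref{eq:id}, the nonzero function $\Psi^\eps=Q^\eps\Theta^\eps$ solves $\LL^\dagger\Psi^\eps=\lambda\Psi^\eps$ with $\lambda=D(1-1/\mu^\eps)$.
It is tempered by Lemma~\ref{lem:growth}.
Along our sequence, $\lambda/D\to-\omega$, $\kappa_x/D\to q$ and $\kappa_y/D\to1$.
By \eqref{eq:conv} and the choice of $\omega$, the eigenvalue $\lambda$ is not inherited when $\eps$ is small. $\blacksquare$

The threshold \eqref{eq:rhoc} is therefore exact.
Whenever $\rho_c(q)<\rho<1$, there are pairs with gap ratio arbitrarily close to $q$ that have a mode slower than every mode of either network.
For identical networks, the relaxation time can grow by a factor arbitrarily close to $1/[2(1-\rho)]$ when $1/2<\rho<1$, and never by more.
The slow variable in the construction is the overlap between the patterns held by the two networks.

\paragraph*{Beyond detailed balance ---}
The proof of Lemma~\ref{lem:forget} does not rely on the noise being additive, but it does rely on detailed balance.
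We now allow state-dependent noise and show that, without detailed balance, the separate gaps give no positive lower bound at all.
We combine a feedforward chain \cite{Goldman} with a polynomial diffusion on the unit ball of $\RR^n$ \cite{LP}:
\begin{equation}
 dX=-\Lambda X\,dt+\frac1n\left[d\Omega\,X+\sqrt{1-|X|^2}\,dB\right],\qquad\Lambda=\Big(1+\frac1n\Big)I-S .
 \label{eq:chain}
\end{equation}
The equation is in the It\^o sense, and $S$ is the shift $Sx=(0,x_1,\dots,x_{n-1})$.
The matrix $\Omega$ is antisymmetric, with independent standard Brownian entries above the diagonal, and $B$ is an independent Brownian motion in $\RR^n$.
Let $Y$ be a second copy.
Corresponding entries of the two matrices $\Omega$ have correlation $\rho$, and all other noises are independent.
Eigenfunctions are now required to be smooth up to the boundary.

\begin{theorem}\label{th:chain}
Let $n\ge2$ and $0<\rho\le1$.
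Every nonzero eigenvalue of the single system \eqref{eq:chain} is real and smaller than $-1$.
The pair has a real eigenvalue $\lambda$ with
\[
 0<-\lambda\le\frac3n+\frac{\log(4n^3/\rho)}{n-1/2}.
\]
\end{theorem}

With $\mathcal E=x\cdot\nabla$, the generator of \eqref{eq:chain} is
\[
 G=\frac1{2n^2}\,[\Delta-\mathcal E(\mathcal E-1)]-\Lambda x\cdot\nabla .
\]
For $\varphi=1-|x|^2$ we find $\varphi\,G(-\log\varphi)=-2x\cdot\Lambda x+(n+|x|^2)/n^2$.
This is negative near the boundary, because $x\cdot\Lambda x\ge|x|^2/n$.
Thus $G(-\log\varphi)$ is bounded above, and the process never leaves the open ball, where its coefficients are smooth.
The same holds for the diffusion generated by $G_k=G-kn^{-2}\mathcal E$, for any $k\ge0$.

Let $G\Psi=\lambda\Psi$, and let $u$ be the tensor of $k$th derivatives of $\Psi$.
Differentiating the equation gives
\[
 G_ku=\Big[\lambda+\frac{k(k-1)}{2n^2}+\Lambda_k\Big]u ,
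\]
where $\Lambda_k$ is the sum of the actions of $\Lambda^T$ on the $k$ indices.
It follows that $G_k|u|^2\ge2(\re\lambda+k/n)|u|^2$.
For large $k$, the expectation of the bounded function $|u|^2$ would then grow exponentially unless $u=0$.
So $\Psi$ is a polynomial, say of degree $l$.
The operator $Sx\cdot\nabla$ is nilpotent on homogeneous polynomials of degree $l$.
Comparing terms of top degree therefore gives $\lambda=-l(1+1/n)-l(l-1)/(2n^2)$, which proves the first assertion.

For the pair, take $\Psi=x\cdot Ky$ with $K$ symmetric.
Let $E_{ij}$, $i<j$, be the antisymmetric matrices with entries $1$ at $(i,j)$ and $-1$ at $(j,i)$.
They satisfy $\sum_{i<j}E_{ij}^TKE_{ij}=(\tr K)I-K$, so the eigenvalue equation is
\[
 -\Lambda^TK-K\Lambda+\frac\rho{n^2}\,[(\tr K)I-K]=\lambda K .
\]
Write $\lambda=\theta-2/n-\rho/n^2$, and for $\theta>-2$ take $K=\int_0^\infty e^{-(2+\theta)t}e^{tS^T}e^{tS}\,dt$.
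Then $(2+\theta)K-S^TK-KS=I$, and the equation reduces to
\begin{equation}
 1=\frac\rho{n^2}\tr K=\frac\rho{n^2}\sum_{j=0}^{n-1}(n-j)\binom{2j}{j}(2+\theta)^{-2j-1}.
 \label{eq:root}
\end{equation}
The right-hand side diverges as $\theta\downarrow-2$, and at $\theta=0$ it is at most $(n+1)/(4n)<1$.
So there is a root $\theta\in(-2,0)$.
Keep only the term $j=n-1$, and use $\binom{2j}{j}\ge4^j/(2j+1)$ and $(1+\theta/2)^{-1}\ge e^{|\theta|/2}$.
This gives $1\ge\rho\,e^{|\theta|(n-1/2)}/(4n^3)$, and the bound on $\lambda$ follows. $\blacksquare$

In a single chain, a signal travels for a time of order $n$, and this transient leaves no trace in the spectrum.
Shared noise feeds the overlap of the two chains back into their first layers and turns the transient into an eigenvalue.
A weak feedback suffices because of the familiar sensitivity of long Jordan blocks \cite{TE}.

\paragraph*{Conclusions ---}
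The inclusion of spectra found in \cite{VM} holds at every input correlation, whereas the inheritance of the dominant eigenvalue has a precise limit.
For a pair of gradient networks at matched time scales, it holds at every correlation if one member is scalar or is an OU input.
For general pairs it holds up to $\rho_c(q)$ and can fail beyond it.
For any number of gradient networks it holds as long as each receives at most half of its input variance from the common source.
Our extremal networks have large dimension, so the best threshold in a fixed dimension $n\ge2$ remains open.
We also do not know whether the slow modes of Theorem~\ref{th:chain} can be obtained within \eqref{eq:rate}, with additive noise and a bounded gain that is not a gradient.

\end{document}
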